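\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\given}{\,\vert\,}
\newcommand{\one}{\mathbf 1}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{FLM: A Regression-Based Conditional Independence Test\\ with Maximal Detection Class for Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Run with the Generalised Feature Covariance Measure (GFCM), the PC algorithm recovers the CPDAG from a few regressions per query, provided the distribution is $\Phi$-faithful: every $d$-connection must show in one of a fixed list of residual covariances. We determine exactly how far this hypothesis can be weakened when each test may rely only on the same regressions and on moment bounds. The answer is a form of Bell locality. Given a continuous conditioning set, call a dependence $\Phi$-local if it could come from a hidden common cause that moves none of the features. We give (i) a test, the Feature Locality Measure (FLM), which uses the regressions of GFCM and detects every dependence that is not $\Phi$-local; (ii) a converse, by which no uniformly valid test has power against a $\Phi$-local dependence, even when it knows the true regressions; (iii) a CPDAG consistency theorem, with a finite-sample bound, under the resulting faithfulness condition, which is strictly weaker than $\Phi$-faithfulness, and under weaker nuisance and moment conditions; and (iv) a family of edges that change no feature in either direction, yet are detectable exactly when their strength exceeds $1/2$. We also show that ordinary faithfulness is not enough for any algorithm. The results are theoretical, and we report no simulations.
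\end{abstract}

\section{Introduction}
\label{sec:intro}

The PC algorithm \citep{sgs} assembles a causal graph from the answers to conditional independence (CI) queries. An edge survives only if the test rejects each time the edge is examined. The dependences that the test can detect therefore decide which graphs can be recovered.

With a continuous conditioning set $Z$, a test that holds its level over all nulls has no power anywhere \citep{shah}. Some assumption is needed, and a popular one is that a few regressions on $Z$ can be estimated. The Generalised Covariance Measure (GCM) of \citet{shah} and its weighted and projected variants \citep{wgcm,pcm} are built on conditional means. The GFCM of \citet{gfcm} adds the conditional scale and finitely many conditional quantiles. Their main theorem states that PC with GFCM is consistent for the CPDAG of a $\Phi$-faithful distribution, one in which every $d$-connection makes one of a fixed list of residual covariances nonzero.

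This hypothesis excludes some very plain edges. If $X$ and $\zeta$ are independent standard normal variables and $Y=(2+\cos X)\zeta$, then by symmetry every covariance in the default list is zero, whatever quantile levels are used. Tests that work under ordinary faithfulness exist, but they assume that an entire conditional law varies regularly with $Z$ \citep{neykov,boeken}. Finitely many regressions do not supply this. We ask for the weakest faithfulness condition under which the theorem survives when only those regressions are trusted.

A natural guess is that each $d$-connection must let one variable predict some feature of the other. The guess is too pessimistic. A null distribution can imitate a dependence by storing a common cause of $X$ and $Y$ in the fine digits of $Z$. If the regressions are to stay estimable, this cause must leave the features unchanged. In particular, it cannot influence which quantile cell $X$ or $Y$ falls in. The cell then plays the part of a measurement setting in the experiment of \citet{bell}, and the position inside the cell plays the part of the outcome. So every dependence that can be imitated obeys Bell inequalities. One that violates them can be detected, even if neither variable predicts any feature of the other. We prove that imitation of this kind is the only obstruction to detection.

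\paragraph{Contributions.} Table~\ref{tab:compare} sets our consistency theorem beside that of \citet{gfcm}.
\begin{enumerate}
\item \textbf{The test} (Section~\ref{sec:method}). FLM measures the distance from the law of the fitted features to the $\Phi$-local laws. It needs no new regression and handles mixed-type data.
\item \textbf{The exact detection class} (Theorem~\ref{thm:detect}). Some uniformly valid test detects a dependence if and only if the dependence is not $\Phi$-local, and FLM detects all such dependences.
\item \textbf{Discovery} (Theorem~\ref{thm:main}). PC with FLM recovers the CPDAG when no $d$-connection is $\Phi$-local. We call this Bell-faithfulness. It is necessary and sufficient for valid tests to answer all queries correctly (Corollary~\ref{cor:opt}). Unlike $\Phi$-faithfulness, it follows from ordinary faithfulness once the quantile grid is fine enough.
\item \textbf{Strictness} (Section~\ref{sec:examples}). Some Bell-faithful edges are invisible to every bounded statistic that is unbiased under the null (Proposition~\ref{prop:bell}). In the other direction, no algorithm is even pointwise consistent under ordinary faithfulness and the nuisance conditions of GFCM (Proposition~\ref{prop:baire}).
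\end{enumerate}

\begin{table}[ht]\centering\small
\begin{tabular}{lll}
\toprule
 & \citet[Theorem 1]{gfcm} & Theorem~\ref{thm:main} below\\
\midrule
faithfulness & $\Phi$-faithful & Bell-faithful (strictly weaker)\\
nuisance error & additive model, $o_P(n^{-1/4})$ & any known vanishing rate for the features\\
moments & bounded conditional fourth moments & second moments\\
conclusion & consistency for a fixed graph & finite-sample bound, growing graphs\\
converse & none & Corollary~\ref{cor:opt}\\
\bottomrule
\end{tabular}
\caption{The two consistency theorems. Both use the same regressions.}
\label{tab:compare}
\end{table}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:method} defines the test, and Section~\ref{sec:theory} states the theory. Section~\ref{sec:examples} works out two families of examples. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. The longer proofs are in the appendix.

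\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs and the PC algorithm.} A law $P$ is Markov to a directed acyclic graph (DAG) $G$ if every $d$-separation is a conditional independence. It is faithful if it has no other conditional independences. The CPDAG of $G$ represents the DAGs with the same $d$-separations. A \emph{query} is a triple $(X,Y,Z)$ of two variables and a set of others. PC starts from the complete graph. In round $\ell=0,1,\dots$ it tests each remaining edge given the size-$\ell$ sets of other neighbours of either endpoint, and deletes the edge at the first acceptance. It stops when no such sets remain, and then orients edges. If its queries are answered according to $d$-separation in $G$, it returns $\mathrm{CPDAG}(G)$ \citep{sgs,meek}.

\paragraph{Residual features.} Categories are coded as integers. We map each of the $d\ge0$ coordinates of $Z$ into $[0,1]$ by a fixed strictly increasing function, which changes no conditional law. An empty $Z$ is a constant. For a real variable $A$ and a finite grid $\mathcal T\subset(0,1)$, the feature set $\Phi$ of \citet{gfcm} consists of
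\[
e_A=A-\E[A\given Z],\qquad c_A=|e_A|-\E\big[|e_A|\,\big|\,Z\big],\qquad r_\tau(A)=\tau-\one\{A\le q_\tau(A\given Z)\},\quad\tau\in\mathcal T .
\]
Here $q_\tau$ is the conditional quantile, at which the conditional distribution function is assumed continuous. A categorical $A$ has the features $\one\{A=a\}-\Pr(A=a\given Z)$. The functions of $Z$ in these formulas are the \emph{nuisance functions}.

We stack the features into vectors $U=\phi_X(X,Z)$ and $V=\phi_Y(Y,Z)$, padded with zeros to a common length $m$. Both theorems below use only the following properties:
\begin{equation}
\label{eq:features}
\begin{gathered}
\E[U\given Z]=\E[V\given Z]=0,\qquad \E\|U\|_2^2\le B,\qquad \E\|V\|_2^2\le B,\\
X\text{ is a function of }(U,Z),\qquad Y\text{ is a function of }(V,Z).
\end{gathered}
\end{equation}
The second line holds whenever the mean residual or the one-hot residuals are included. So the results also cover the single feature of GCM.

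\paragraph{The consistency theorem for GFCM.} GFCM tests whether $\E[U_aV_b]=0$ for a list of pairs $(a,b)$. In the default list, one factor of each pair is a mean residual. A Markov law is $\Phi$-faithful if these covariances all vanish only at $d$-separations. Theorem~1 of \citet{gfcm} gives consistency of PC with GFCM for such laws, when every query satisfies four conditions. The nuisance functions are additive and H\"older of order above $1/2$ (A1). They are estimated at rate $o_P(n^{-1/4})$ in $L_2$ (A2). Conditional densities are bounded and Lipschitz near the quantiles, and conditional fourth moments are bounded, uniformly in $z$ (A3). Score covariances and scales are nondegenerate (A4).

\section{Methods}
\label{sec:method}

\subsection{The Feature Locality Measure}

\begin{definition}[$\Phi$-locality]
\label{def:local}
A query $(X,Y,Z)$ is \emph{$\Phi$-local} if both of the following hold.
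\begin{itemize}
\item[(L1)] On some extension of the probability space there is a real random variable $W$ with
\[
X\indep Y\given(Z,W),\qquad \E[U\given Z,W]=0,\qquad \E[V\given Z,W]=0 .
\]
\item[(L2)] $X$ and $Y$ are independent given $Z=z$ whenever $\Pr(Z=z)>0$.
\end{itemize}
\end{definition}

By (L1), $W$ accounts for all of the dependence but changes no conditional mean, scale or grid quantile. Condition (L2) is there because an atom of $Z$ has no fine digits in which to store $W$. It is vacuous if some coordinate of $Z$ is continuous.

Each condition has a numerical counterpart. For a probability measure $\pi$ on triples $(z,\mu,\nu)$, with $z\in[0,1]^d$ and $\mu,\nu$ laws on $\R^m$, put
\[
\Lambda_\pi=\int\delta_z\otimes\mu\otimes\nu\;d\pi .
\]
Write $\bar\mu$ for the mean of $\mu$. Let $\mathcal S$ be the set of laws $\Lambda_\pi$ with finite first moments for which $\bar\mu=\bar\nu=0$ holds $\pi$-almost surely. Let $\dW$ be the Wasserstein-1 distance for the metric $\|z-z'\|_\infty+\|u-u'\|_1+\|v-v'\|_1$. With $\Lambda$ the law of $(Z,U,V)$ and $F(x,y,z)=\Pr(X\le x,Y\le y,Z=z)$, define
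\[
\rho=\inf_{\Lambda'\in\mathcal S}\dW(\Lambda,\Lambda'),\qquad
\kappa=\sup_{x,y,z}\big|F(x,y,z)F(\infty,\infty,z)-F(x,\infty,z)F(\infty,y,z)\big| .
\]
The Feature Locality Measure is $\sigma=\max(\rho,\kappa)$. It vanishes exactly on $\Phi$-local queries (Lemma~\ref{lem:zero}).

\subsection{Running FLM inside PC}

Fix an integer resolution $k\ge1$ and let $\Gamma=(k^{-1}\mathbb Z\cap[-k,k])^m$. Let $[u]$ be the point of $\Gamma$ nearest to $u$. Cut $[0,1]^d$ into $k^d$ equal cubes and let $[z]$ be the centre of the cube containing $z$. Ties are broken by a fixed rule. The rounded triples $([z],[u],[v])$ lie in a table with $M$ cells and diameter at most $D$, where
\[
M=k^d(2k^2+1)^{2m},\qquad D=1+4mk .
\]
For an empirical law $\widehat\Lambda$ on this table, set
\begin{equation}
\label{eq:stat}
\widehat\rho=\min_\pi\Big\{D\,\dTV(\widehat\Lambda,\Lambda_\pi)+\int\big(\|\bar\mu\|_1+\|\bar\nu\|_1\big)\,d\pi\Big\}.
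\end{equation}
Now $z$ ranges over the cube centres, and $\mu,\nu$ range over all laws on $\Gamma$. The first term charges for a poor fit to the table. The second charges for the amount by which the hidden cause moves the features.

\begin{algorithm}[ht]
\caption{FLM conditional independence test}
\label{alg:flm}
\begin{algorithmic}[1]
\Require $n$ i.i.d.\ observations of $(X,Y,Z)$, resolution $k$, threshold $\lambda$
\State Hold out $N=\lfloor n/2\rfloor$ observations and fit the nuisance functions on the rest
\State Compute the fitted features $\widehat U_i,\widehat V_i$ on the held-out observations
\State $\widehat\Lambda\gets$ empirical law of $([Z_i],[\widehat U_i],[\widehat V_i])$, and $\widehat\rho\gets$ value of \eqref{eq:stat}
\State $\widehat\kappa\gets$ value of $\kappa$ at the empirical law of the held-out $(X_i,Y_i,Z_i)$
\State \Return ``dependent'' if $\max(\widehat\rho,\widehat\kappa)>\lambda$, otherwise ``independent''
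\end{algorithmic}
\end{algorithm}

PC itself is unchanged, and one sample split serves all queries. The defaults are $k=\lceil\log n\rceil$ and $\lambda=k^{-1/2}$. For fixed $d$ and $m$, problem \eqref{eq:stat} is a linear program of size polynomial in $k$ (Lemma~\ref{lem:lp}), and $\widehat\kappa$ takes $O(n^2)$ operations.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Validity}

The fitted regressions enter only through
\[
\varepsilon=\E\|\widehat U-U\|_1+\E\|\widehat V-V\|_1 ,
\]
where the expectation is over a fresh observation and the training half is held fixed.

\begin{proposition}[Level and power]
\label{prop:valid}
Assume \eqref{eq:features} and condition on the training half. Suppose that $\varepsilon+(B+m+1)/k\le\lambda/2$, and put
\begin{equation}
\label{eq:eta}
\eta=2^M\exp\Big(-\frac{N\lambda^2}{2D^2}\Big)+8(N+1)^3\exp\Big(-\frac{N\lambda^2}{512}\Big).
\end{equation}
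If the query is $\Phi$-local, and in particular if $X\indep Y\given Z$, then FLM rejects with probability at most $\eta$. If $\sigma>2\lambda$, then FLM accepts with probability at most $\eta$.
\end{proposition}

With the defaults, $\varepsilon=o_P((\log n)^{-1/2})$ suffices. Conditions (A2) and (A3) give far more. The $L_1$ errors in $e_A$, $c_A$ and the one-hot residuals are at most the sum of the errors of the regressions involved. The error in $r_\tau(A)$ is the probability that $A$ lies between $q_\tau$ and $\widehat q_\tau$. This is $O(\E|\widehat q_\tau-q_\tau|)$ when the density is bounded in a fixed window around $q_\tau$. Hence $\varepsilon=o_P(n^{-1/4})$, and (A3) also makes $B$ finite.

\subsection{The largest detection class}

To compare FLM with all other tests, we must say which nulls a test is required to handle. Let $Q$ be a law satisfying \eqref{eq:features}, let $\mathcal F$ be a finite family of $Q$-integrable functions of $(X,Y,Z)$, and let $\delta>0$. Define $\mathcal N(Q;\mathcal F,\delta)$ to be the set of laws $P$ such that
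\begin{itemize}
\item $X\indep Y\given Z$ under $P$;
\item $P$ has the same law of $Z$ and the same nuisance functions as $Q$, in the sense that the feature maps of $Q$ are conditionally centred under $P$;
\item $|\E_Pf-\E_Qf|\le\delta$ for every $f\in\mathcal F$.
\end{itemize}
A sequence of tests is \emph{valid at $Q$} if, for some $\mathcal F$ and $\delta$, its size over $\mathcal N(Q;\mathcal F,\delta)$ tends to zero. Tests may be randomised, may be given the true nuisance functions, and may use the other variables in the data.

These nulls have exactly the regression functions and the design of $Q$. Through $\mathcal F$, they also share any finite list of its moment bounds, up to $\delta$. A test whose uniform level rests only on accurate regressions and moment bounds has to cope with them. Uniformity cannot be dropped from the definition: a goodness-of-fit test for a single alternative $Q$ separates it pointwise from every null.

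\begin{theorem}[Exact detection class]
\label{thm:detect}
Let $Q$ satisfy \eqref{eq:features}.
\begin{itemize}
\item[(a)] If the query is $\Phi$-local under $Q$, then for all $n$, $\mathcal F$, $\delta$ and every test $\psi$ of $n$ observations,
\[
\E_Q\psi\le\sup_{P\in\mathcal N(Q;\mathcal F,\delta)}\E_P\psi .
\]
\item[(b)] FLM with the true nuisance functions and default tuning is valid at $Q$. If the query is not $\Phi$-local under $Q$, its power at $Q$ tends to one.
\end{itemize}
\end{theorem}

By Proposition~\ref{prop:valid}, part (b) persists with fitted nuisance functions over any class on which $\varepsilon=o_P(\lambda)$ uniformly. The next result places $\Phi$-locality among the familiar relations.

\begin{proposition}[Comparison]
\label{prop:compare}
Conditional independence implies $\Phi$-locality, and $\Phi$-locality implies
\begin{equation}
\label{eq:nosignal}
\E[U\given Y,Z]=0\quad\text{and}\quad\E[V\given X,Z]=0 .
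\end{equation}
For the features of GFCM, a query with $X\not\indep Y\given Z$ fails to be $\Phi$-local in each of these cases.
\begin{itemize}
\item[(i)] $X$ or $Y$ is categorical, or $Z$ is discrete or empty.
\item[(ii)] $Y=a(X,Z)+b(X,Z)\zeta$, with $b>0$ and $\zeta$ nondegenerate and independent of $(X,Z)$.
\item[(iii)] $Y$ has a continuous conditional distribution function given $Z$, and for some $\theta<\gamma^*/2$ every point of $(0,1)$ is within $\theta$ of $\mathcal T$. Here $\gamma^*=\sup_{0<\tau<1}\E\big|\E[r_\tau(Y)\given X,Z]\big|$, which is positive for such a query.
\end{itemize}
\end{proposition}

Under \eqref{eq:nosignal}, every $\E[U_aV_b]$ vanishes. So do the population targets of the weighted GCM and of the projected covariance measure in both directions. FLM therefore detects everything these tests target.

\subsection{Bell-faithfulness}

\begin{definition}[Bell-faithfulness]
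A law $P$ is \emph{Bell-faithful} to a DAG $G$, for the feature set $\Phi$, if every $\Phi$-local query is $d$-separated in $G$.
\end{definition}

For Markov laws, Proposition~\ref{prop:compare} gives
\[
\Phi\text{-faithful}\ \Longrightarrow\ \text{Bell-faithful}\ \Longrightarrow\ \text{faithful},
\]
and Section~\ref{sec:examples} shows that neither arrow reverses. A graph has finitely many queries. Hence, by cases (i) and (iii), a faithful law whose real variables have continuous conditional distribution functions is Bell-faithful for every sufficiently fine grid. The scale edge of Section~\ref{sec:intro} shows that no refinement of the grid achieves this for $\Phi$-faithfulness with the default list.

\begin{theorem}[CPDAG consistency]
\label{thm:main}
Let $P$ be Markov and Bell-faithful to a DAG $G$ with $p$ vertices and maximum degree $\Delta$. Suppose that the queries with at most $\Delta$ conditioning variables satisfy \eqref{eq:features} with common $m$ and $B$. Among these queries, let $\varepsilon_n$ be the largest value of $\varepsilon$, and let $\sigma_{\min}$ be the smallest value of $\sigma$ at a $d$-connection, or $\infty$ if there is none. Let $\widehat C$ be the output of PC with FLM. Then $\sigma_{\min}>0$, and the following hold.
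\begin{itemize}
\item[(a)] If $4(B+m+1)/k\le\lambda<\sigma_{\min}/2$, then, with $\eta$ as in \eqref{eq:eta} for $d=\Delta$,
\[
\Pr\big(\widehat C\ne\mathrm{CPDAG}(G)\big)\le\Pr(\varepsilon_n>\lambda/4)+p^{\Delta+2}\eta .
\]
\item[(b)] Take $k=\lceil\log n\rceil$ and $\lambda_n\to0$ with $\lambda_n\log n\to\infty$. If $\varepsilon_n=o_P(\lambda_n)$, then $\widehat C=\mathrm{CPDAG}(G)$ with probability tending to one.
\item[(c)] Statement (b) remains true when $P$ and $G$ vary with $n$, provided that $\Delta,m,B$ stay bounded, $\sigma_{\min}>2\lambda_n$, and $\log p\le n^c$ for some $c<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Positivity of $\sigma_{\min}$ follows from Bell-faithfulness and Lemma~\ref{lem:zero}.

For (a), condition on a training half with $\varepsilon_n\le\lambda/4$. Proposition~\ref{prop:valid} then applies to every query with at most $\Delta$ conditioning variables, and there are at most $p^{\Delta+2}$ of them. The $d$-separated ones are conditionally independent, and the others have $\sigma>2\lambda$. So all are answered according to $d$-separation, except with probability $p^{\Delta+2}\eta$.

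On that event no true edge is deleted in rounds $0,\dots,\Delta$. Every nonadjacent pair is $d$-separated by the parents of one of its members, so its edge is deleted by round $\Delta$. All degrees are then at most $\Delta$, and PC stops. The run agrees with the oracle run and returns $\mathrm{CPDAG}(G)$.

For (b) and (c), the conditions of (a) hold for large $n$. Also $M$ is bounded by a power of $\log n$, $D=O(\log n)$, and $\lambda_n\ge1/\log n$. Hence $\eta\le\exp(-c'n/\log^4n)$ for some $c'>0$ and all large $n$, and both terms in (a) tend to zero.
\end{proof}

Any known rate $\varepsilon_n=O_P(a_n)$ with $a_n\to0$ is covered by $\lambda_n=(a_n+1/\log n)^{1/2}$. In particular, every law that satisfies the hypotheses of \citet[Theorem 1]{gfcm} satisfies those of Theorem~\ref{thm:main}(b). No choice of valid tests can improve on the new faithfulness condition, in the following sense.

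\begin{corollary}[Optimality]
\label{cor:opt}
Let $P$ be Markov to $G$, with \eqref{eq:features} for every query. Equip each query with a sequence of tests that is valid at $P$.
\begin{itemize}
\item[(a)] The tests can be chosen to accept exactly the $d$-separations of $G$, with probability tending to one, if and only if $P$ is Bell-faithful to $G$.
\item[(b)] Suppose that an edge $X-Y$ is $\Phi$-local given some set of other neighbours of $X$. Then, for every choice of tests, PC returns the skeleton of $G$ with probability tending to zero.
\end{itemize}
\end{corollary}

\begin{proof}
Sufficiency in (a) follows from Theorem~\ref{thm:detect}(b) and Proposition~\ref{prop:valid}. By Theorem~\ref{thm:detect}(a), a valid test rejects a $\Phi$-local query with vanishing probability, which gives necessity. It also gives (b). Neighbourhoods only shrink during a run, so a run that ends at the true skeleton has asked and rejected the query in (b).
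\end{proof}

\section{Worked examples}
\label{sec:examples}

Assume $1/2\in\mathcal T$, as in the default grid. The grid cuts $[0,1]$ into intervals $I_1,\dots,I_L$, closed on the right. Call a bounded function \emph{neutral} if it is orthogonal to $1$ and to $x$ on every $I_i$. The features of the uniform law are affine on each $I_i$. They therefore have mean zero under any density equal to $1$ plus a neutral function. One neutral function is the square wave $\chi$, equal to $1$ on the two outer quarters of each $I_i$ and to $-1$ on the middle half.

\subsection{Edges that move no feature}

For a matrix $H\in[-1,1]^{L\times L}$, let $Q_H$ be the law under which $(X,Y)$ has density
\[
1+H_{ij}\,\chi(x)\chi(y)\quad\text{on }I_i\times I_j ,
\]
and $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$. Every conditional density is $1$ plus a neutral function. So all nuisance functions are constant and \eqref{eq:nosignal} holds. Adding $Z$ to both $X$ and $Y$ would make $Z$ a common parent without changing the law of $(Z,U,V)$.

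Let $\mathcal C$ be the convex hull of the matrices $aa'^{\top}$ with $a,a'\in\{-1,1\}^L$. Let $s_{ij}=-1$ if $I_i$ and $I_j$ both lie above $1/2$, and $s_{ij}=1$ otherwise. We write $s(x,y)=s_{ij}$ on $I_i\times I_j$.

\begin{proposition}[A sharp threshold inside the blind spot]
\label{prop:bell}
Consider the query $(X,Y,Z)$ under $Q_H$.
\begin{itemize}
\item[(a)] It is $\Phi$-local if and only if $H\in\mathcal C$.
\item[(b)] For $H=ts$ with $0\le t\le1$, it is $\Phi$-local if and only if $t\le1/2$. The threshold is the same if $\Phi$ consists of the mean residual alone.
\item[(c)] Suppose that a bounded statistic of $n$ observations has mean zero under every null with this law of $Z$ and these nuisance functions. Then it has mean zero under every $Q_H$.
\end{itemize}
\end{proposition}

Take $G$ to be $X\to Y$ with $Z$ isolated. For $t>0$ the law $Q_{ts}$ is faithful to $G$, and it is not $\Phi$-faithful for any list of pairs. It is Bell-faithful exactly when $t>1/2$. Above that threshold it violates
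\begin{equation}
\label{eq:chsh}
\E\big[\,|e_Xe_Y|\,s(X,Y)\chi(X)\chi(Y)\big]\le\tfrac12\,\E|e_Xe_Y| ,
\end{equation}
a weighted form of the inequality of \citet{chsh}. By part (c), no covariance identity could take the place of this inequality.

On finer grids, much weaker edges of this kind are detectable. Let $H_0$ be an $L\times L$ Hadamard matrix. Its entrywise inner product with any element of $\mathcal C$ is at most $L^{3/2}$, while its inner product with $tH_0$ is $tL^2$. So $tH_0\notin\mathcal C$ as soon as $t>L^{-1/2}$.

\subsection{Ordinary faithfulness is not enough}

Corollary~\ref{cor:opt} concerns uniformly valid tests. The gap to ordinary faithfulness remains if we allow arbitrary algorithms and ask only for pointwise consistency.

\begin{proposition}
\label{prop:baire}
There is a family of laws on $[0,1]^3$ with the following properties. Each is Markov and faithful to a DAG. All nuisance functions of all queries are known constants, and (A1)--(A4) hold when these constants are used as the estimates. Yet no estimator of the CPDAG is consistent at every law in the family.
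\end{proposition}

\section{Related Work}
\label{sec:related}

The closest work is \citet{gfcm}, from which we take the features and the idea of stating faithfulness relative to a test's detection class. Among earlier regression-based tests, the weighted GCM \citep{wgcm} targets a nonzero conditional covariance function, and the projected covariance measure \citep{pcm} targets conditional mean dependence. Both targets are violations of \eqref{eq:nosignal}. Proposition~\ref{prop:bell}(b) shows that the two conditional means already permit more. We know of no earlier exact description of what finitely many regressions make detectable.

Theorem~\ref{thm:detect}(a) refines the hardness theorem of \citet{shah}; see also \citet{neykov}. Hiding information in the digits of $Z$ is their idea, and a collision argument of the kind we use appears in \citet{kim}. What we add is the constraint on the hidden variable and the proof that the resulting class is exact. \citet{boeken} and \citet{sutherland} study the limits of pointwise CI testing without regularity assumptions. Proposition~\ref{prop:baire} adapts the Baire category method of \citet{dembo} and \citet{boeken} to known regressions.

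Nonparametric guarantees for PC-type algorithms are given by \citet{chakraborty}, \citet{jamshidi} and, for poly-forests, \citet{gao}. They assume regularity of densities or whole conditional laws, as does the consistent test of \citet{boeken}. Proposition~\ref{prop:baire} shows that consistency under ordinary faithfulness cannot be obtained from (A1)--(A4). Our union bound over queries follows \citet{kalisch}. A separate line of work reduces the set of $d$-connections that must be detected \citep{ramsey,teh}, whereas we enlarge what can be detected at each one.

Condition \eqref{eq:nosignal} is the analogue of no-signalling in physics. The set $\mathcal C$ is the classical correlation polytope \citep{pitowsky}, and $Q_s$ encodes the box of \citet{pr}, whose locality threshold $1/2$ is well known. Bell-type inequalities have been used to test causal models with latent variables \citep{pearl,wood}. Our null hypothesis has no latent variable and no instrument. The hidden cause arises as a limit of fine structure in $Z$, and the regressions supply the settings.

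\section{Discussion}
\label{sec:discussion}

Fitting a few regressions buys more than the covariances of their residuals reveal. It excludes every hidden cause that would have moved those regressions, and it excludes nothing else. PC can use all of this information, and Bell-faithfulness is the resulting condition for discovery.

\paragraph{Limitations.}
\begin{itemize}
\item The converse treats assumptions on the regressions of the query at hand and on finitely many expectations. Its nulls inherit bounds that are uniform in $z$, such as (A3), when the conditional laws given $(Z,W)$ satisfy them. Otherwise, knowledge of such bounds may allow more to be detected.
\item An algorithm might also combine the regressions of different queries. This does not help in the examples of Section~\ref{sec:examples} (see Appendix~\ref{app:examples}), but we have not found the exact limit for such algorithms in general.
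\item The size of the linear program is polynomial in $\log n$ with a large exponent. FLM shows what is attainable and is not a practical replacement for GFCM. A chosen inequality such as \eqref{eq:chsh} costs only one sample mean.
\item The finite-sample bound takes the nuisance error as an input, and we do not claim that its dependence on $\sigma_{\min}$ or $\Delta$ is optimal.
\end{itemize}

\appendix
\section*{Appendix}
\section{Validity}
\label{app:valid}

Write $\mathrm{cl}_R(t)=\max(-R,\min(t,R))$ for clipping at level $R$.

\begin{lemma}[Zero set]
\label{lem:zero}
Under \eqref{eq:features}, $\sigma=0$ if and only if the query is $\Phi$-local.
\end{lemma}

\begin{proof}
The expression defining $\kappa$ vanishes when $z$ is not an atom. At an atom, it vanishes for all $x,y$ exactly when the conditional distribution function factorises. So $\kappa=0$ is equivalent to (L2).

\emph{(L1) is equivalent to $\Lambda\in\mathcal S$.} Given $W$, let $\mu,\nu$ be the conditional laws of $U,V$ given $(Z,W)$, and let $\pi$ be the law of $(Z,\mu,\nu)$. Then $\Lambda=\Lambda_\pi\in\mathcal S$.

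Conversely, a representation $\Lambda=\Lambda_\pi$ with centred $\mu,\nu$ defines a joint law of $(Z,U,V)$ and $W=(\mu,\nu)$. Under it, $U$ and $V$ are independent and centred given $(Z,W)$. Realise $W$ on an extension by drawing it from its conditional law given $(Z,U,V)$. It takes values in a standard Borel space, so it can be coded as a real number. The second line of \eqref{eq:features} gives $X\indep Y\given(Z,W)$.

\emph{$\rho=0$ implies $\Lambda\in\mathcal S$.} Take $\Lambda_{\pi_t}\in\mathcal S$ with $\dW(\Lambda_{\pi_t},\Lambda)\to0$. Integrals of Lipschitz functions converge, so the first moments of $\Lambda_{\pi_t}$ are bounded. The sets $\{\mu:\int\|u\|_1\,d\mu\le R\}$ are weakly compact. By Markov's inequality the $\pi_t$ are therefore tight, and along a subsequence they converge weakly to some $\pi$. For bounded Lipschitz $f,g,h$, the map
\[
(z,\mu,\nu)\mapsto f(z)\int g\,d\mu\int h\,d\nu
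\]
is bounded and continuous. Hence $\Lambda_\pi$ and $\Lambda$ agree on all products $f(z)g(u)h(v)$, and $\Lambda_\pi=\Lambda$.

It remains to check centring. Fix a coordinate $l$. If $\bar\mu=0$, then $|\int\mathrm{cl}_R(u_l)\,d\mu|\le\int(|u_l|-R)_+\,d\mu$. The left side is bounded and continuous in $\mu$, and $(|u_l|-R)_+$ is Lipschitz in $u$. Integrating against $\pi_t$ and passing to the limit gives
\[
\int\Big|\int\mathrm{cl}_R(u_l)\,d\mu\Big|\,d\pi\le\E(|U_l|-R)_+ .
\]
Let $R\to\infty$. The integrand on the left is dominated by $\int|u_l|\,d\mu$, whose $\pi$-integral is $\E|U_l|<\infty$. So $\int|\bar\mu_l|\,d\pi=0$. The same argument applies to $\nu$.
\end{proof}

\begin{lemma}[Computation]
\label{lem:lp}
In \eqref{eq:stat}, $\mu$ and $\nu$ may be restricted to a fixed set of at most $2^m|\Gamma|^{m+1}$ laws. The minimum is therefore attained, and it is the value of a linear program.
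\end{lemma}

\begin{proof}
The $m$ hyperplanes $\bar\mu_l=0$ cut the simplex of laws on $\Gamma$ into polytopes, on each of which $\|\bar\mu\|_1$ is linear. At a vertex, at most $m+1$ active constraints are not of the form $\mu(u)=0$, so the support has at most $m+1$ points. A vertex is determined by its support and by the hyperplanes that contain it. This gives the count.

Write $\mu$ and $\nu$ as convex combinations of the vertices of their polytopes, and expand $\mu\otimes\nu$. This changes neither $\Lambda_\pi$ nor the integral in \eqref{eq:stat}. The total variation term is linearised with $M$ slack variables.
\end{proof}

\begin{lemma}[Deterministic bounds]
\label{lem:det}
Condition on the training half. Let $\Lambda_k$ be the law of $([Z],[\widehat U],[\widehat V])$, and put
\[
b=\varepsilon+(B+m+1)/k+D\,\dTV(\widehat\Lambda,\Lambda_k).
\]
Then $\widehat\rho\ge\rho-b$. If (L1) holds, then $\widehat\rho\le b$.
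\end{lemma}

\begin{proof}
Clipping is 1-Lipschitz and $(|t|-k)_+\le t^2/(4k)$. Passing through $\mathrm{cl}_k(\widehat U_l)$ and $\mathrm{cl}_k(U_l)$ gives
\[
\big|[\widehat U]_l-U_l\big|\le\frac1{2k}+|\widehat U_l-U_l|+\frac{U_l^2}{4k}.
\]
Also $\|[Z]-Z\|_\infty\le1/(2k)$. Summing over coordinates,
\begin{equation}
\label{eq:round}
\E\|[Z]-Z\|_\infty+\E\|[\widehat U]-U\|_1+\E\|[\widehat V]-V\|_1\le\varepsilon+(B+m+1)/k .
\end{equation}
For laws on the table, $\dW\le D\,\dTV$. With \eqref{eq:round} this yields $\dW(\Lambda,\widehat\Lambda)\le b$.

\emph{Lower bound.} Take an optimal $\pi$ in \eqref{eq:stat}. Translate each $\mu$ by $-\bar\mu$ and each $\nu$ by $-\bar\nu$. The resulting mixture $\Lambda'$ belongs to $\mathcal S$, and $\dW(\Lambda_\pi,\Lambda')\le\int(\|\bar\mu\|_1+\|\bar\nu\|_1)\,d\pi$. Thus $\dW(\widehat\Lambda,\Lambda')\le\widehat\rho$, and $\rho\le b+\widehat\rho$.

\emph{Upper bound.} Let $W$ be as in (L1). Let $\mu,\nu$ be the conditional laws of $[\widehat U],[\widehat V]$ given $(Z,W)$, and let $\pi$ be the law of $([Z],\mu,\nu)$. The fitted features are fixed functions of $(X,Z)$ and of $(Y,Z)$, so they are independent given $(Z,W)$. Hence $\Lambda_\pi=\Lambda_k$. Moreover $\bar\mu=\E\big[[\widehat U]-U\,\big|\,Z,W\big]$, and likewise for $\bar\nu$. By Jensen's inequality and \eqref{eq:round}, the objective at $\pi$ is at most $b$.
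\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Hoeffding's inequality and a union bound over the $2^M$ subsets of the table give
\[
\Pr\big(D\,\dTV(\widehat\Lambda,\Lambda_k)>\lambda/2\big)\le2^M\exp\big(-N\lambda^2/(2D^2)\big).
\]
The sets $\{X\le x,Y\le y,Z=z\}$, with $x,y\in(-\infty,\infty]$, pick out at most $(N+1)^3$ subsets of any $N$ points. Let $\widehat F$ be the empirical version of $F$. The Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{dgl} gives
\[
\Pr\big(\sup|\widehat F-F|>t\big)\le8(N+1)^3e^{-Nt^2/32}.
\]
Take $t=\lambda/4$, and note that $|\widehat\kappa-\kappa|\le4\sup|\widehat F-F|$.

Outside an event of probability $\eta$, we thus have $b\le\lambda$ in Lemma~\ref{lem:det} and $|\widehat\kappa-\kappa|\le\lambda$. For a $\Phi$-local query this gives $\widehat\rho\le\lambda$ and $\widehat\kappa\le\lambda$. If $\rho>2\lambda$ it gives $\widehat\rho>\lambda$, and if $\kappa>2\lambda$ it gives $\widehat\kappa>\lambda$.
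\end{proof}

\section{Detection class}
\label{app:detect}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
For (b), take $\mathcal F=\{\|U\|_2^2,\|V\|_2^2\}$ and $\delta=1$. For large $n$, Proposition~\ref{prop:valid} applies to every null in $\mathcal N(Q;\mathcal F,\delta)$, with $\varepsilon=0$ and with $B+1$ in place of $B$. The default tuning gives $\eta\to0$. If the query is not $\Phi$-local, then $\sigma>0$ by Lemma~\ref{lem:zero}, so eventually $\sigma>2\lambda$.

For (a), we may ignore any other variables. They can be appended to each null through one fixed version of their conditional law under $Q$ given $(X,Y,Z)$, and this turns $\psi$ into a randomised test based on $(X,Y,Z)$.

\emph{A random null.} Take the conditional laws of $X$ and of $Y$ given $(Z,W)$, and reparametrise $W$ by its conditional quantile function given $Z$. This gives kernels $\mu_{z,w},\nu_{z,w}$, indexed by $w\in[0,1]$, such that
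\begin{equation}
\label{eq:mix}
Q(\cdot\given Z=z)=\int_0^1\mu_{z,w}\otimes\nu_{z,w}\,dw\quad\text{for almost every }z .
\end{equation}
For almost every $(z,w)$, the map $\phi_X(\cdot,z)$ is centred under $\mu_{z,w}$ and $\phi_Y(\cdot,z)$ is centred under $\nu_{z,w}$.

Split the non-atoms of $Z$ into $J$ measurable cells of equal probability, at most $1/J$ each. Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $[0,1]$. Under $P_\omega$, let $Z$ have its law under $Q$. Given $Z=z$ in cell $j$, let $(X,Y)$ have law $\mu_{z,\omega_j}\otimes\nu_{z,\omega_j}$. At an atom keep $Q(\cdot\given Z=z)$, which is a product by (L2). Then $X\indep Y\given Z$ under $P_\omega$. By Fubini's theorem, for almost every $\omega$ the features of $Q$ are conditionally centred under $P_\omega$.

\emph{Its expectations.} By \eqref{eq:mix}, the average of $P_\omega$ over $\omega$ is $Q$. For bounded $f$, the quantity $\E_{P_\omega}f$ is a constant plus $J$ independent terms, each bounded by $\|f\|_\infty/J$. Its variance is at most $\|f\|_\infty^2/J$. For integrable $f$, the average of $\E_{P_\omega}|f-\mathrm{cl}_R(f)|$ equals $\E_Q|f-\mathrm{cl}_R(f)|$, which is small for large $R$, whatever $J$ is. Hence $\E_{P_\omega}f\to\E_Qf$ in probability for each $f\in\mathcal F$. So $P_\omega\in\mathcal N:=\mathcal N(Q;\mathcal F,\delta)$ with probability tending to one as $J\to\infty$.

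\emph{Its samples.} Draw $\omega$, and then draw $n$ observations from $P_\omega$. The $Z_i$ are independent of $\omega$ and have their law under $Q$. Two of them share a cell with probability at most $n^2/(2J)$. If no two do, the observations use distinct coordinates of $\omega$. By \eqref{eq:mix}, the pairs $(X_i,Y_i)$ then have conditional law $\bigotimes_iQ(\cdot\given Z=Z_i)$ given the $Z_i$. Therefore
\[
\E_Q\psi\le\sup_{P\in\mathcal N}\E_P\psi+\Pr(P_\omega\notin\mathcal N)+\frac{n^2}{2J}.
\]
Let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Under conditional independence, (L2) holds and a constant $W$ gives (L1). Under (L1), $\E[U\given Y,Z,W]=\E[U\given Z,W]=0$. Averaging over $W$ and arguing symmetrically for $V$ gives \eqref{eq:nosignal}.

(i) For a categorical $X$, \eqref{eq:nosignal} reads $\Pr(X=a\given Y,Z)=\Pr(X=a\given Z)$ for all $a$, which is conditional independence. The same holds for $Y$. For a discrete or empty $Z$, (L2) is conditional independence.

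(ii) By \eqref{eq:nosignal}, the mean and the mean absolute deviation of $Y$ given $(X,Z)$ depend on $Z$ alone. They equal $a+b\,\E\zeta$ and $b\,\E|\zeta-\E\zeta|$. So $a$ and $b$ depend on $Z$ alone, and $X\indep Y\given Z$.

(iii) Put $\gamma(\tau)=\E|\E[r_\tau(Y)\given X,Z]|$. Let $T$ be the conditional distribution function of $Y$ given $Z$, evaluated at $Y$. Then $T$ is uniform, $r_\tau(Y)=\tau-\one\{T\le\tau\}$ almost surely, and $Y$ is almost surely a function of $(T,Z)$. If $\gamma\equiv0$, then $T$ is independent of $(X,Z)$, which gives $X\indep Y\given Z$. Hence $\gamma^*>0$. Moreover
\[
|\gamma(\tau)-\gamma(\tau')|\le\E|r_\tau(Y)-r_{\tau'}(Y)|\le2|\tau-\tau'| .
\]
Choose $\tau$ with $\gamma(\tau)>2\theta$ and a grid level $\tau'$ within $\theta$ of it. Then $\gamma(\tau')>0$, so \eqref{eq:nosignal} fails.
\end{proof}

\section{Proofs for the worked examples}
\label{app:examples}

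\begin{proof}[Proof of Proposition~\ref{prop:bell}]
(a) Suppose $H\in\mathcal C$, so that $H=\E[aa'^{\top}]$ for random sign vectors $a,a'$. Multiplying both by one independent fair sign, we may assume $\E a=\E a'=0$. Let $W=(a,a')$ be independent of $Z$. Given $(Z,W)$, draw $X$ and $Y$ independently, with densities $1+a_i\chi$ on $I_i$ and $1+a'_j\chi$ on $I_j$. Each is $1$ plus a neutral function, so the features are centred. The mixture is $Q_H$, and (L2) is vacuous.

Conversely, let $W$ satisfy (L1). The quantile features give $\Pr(X\in I_i\given Z,W)=|I_i|$. Therefore
\[
A_i=\E\big[\chi(X)\one\{X\in I_i\}\,\big|\,Z,W\big]/|I_i|\in[-1,1].
\]
Define $A'_j$ from $Y$ in the same way. By conditional independence,
\[
H_{ij}|I_i||I_j|=\E\big[\chi(X)\chi(Y)\one\{X\in I_i,Y\in I_j\}\big]=|I_i||I_j|\,\E[A_iA'_j].
\]
By bilinearity $AA'^{\top}\in\mathcal C$. Since $\mathcal C$ is closed and convex, $H\in\mathcal C$.

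(b) The matrix $s$ consists of four constant blocks. Reversing the sign of any one block gives a sign matrix of rank one, and the four matrices so obtained average to $s/2$. Since $0\in\mathcal C$, we get $ts\in\mathcal C$ for $t\le1/2$. The same $W$ then serves for the mean residual alone.

For the converse, assume (L1) for the mean residuals $e_X=X-\frac12$ and $e_Y=Y-\frac12$ only, and condition on $(Z,W)$. The positive and negative parts $e_X^\pm$ have a common conditional mean $\ell_X$. Put $A_\pm=\E[e_X^\pm\chi(X)\given Z,W]$, so that $|A_\pm|\le\ell_X$. Define $\ell_Y$ and $A'_\pm$ likewise. The conditional mean of the integrand on the left of \eqref{eq:chsh} is
\[
A_-(A'_-+A'_+)+A_+(A'_--A'_+)\le2\ell_X\ell_Y=\tfrac12\,\E\big[|e_Xe_Y|\,\big|\,Z,W\big].
\]
This proves \eqref{eq:chsh}. Under $Q_{ts}$, neutrality of $\chi$ and $\int_0^1|x-\frac12|\,dx=\frac14$ show that its two sides are $t/16$ and $1/32$. So $t\le1/2$.

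(c) Rescale the statistic $f$ so that $|f|\le1$. For $H\in\mathcal C$, Theorem~\ref{thm:detect}(a) applied to $(1+f)/2$ and $(1-f)/2$ gives $\E_{Q_H}f=0$. The set $\mathcal C$ is convex, symmetric and spans $\R^{L\times L}$, so it has nonempty interior. As $\E_{Q_H}f$ is a polynomial in $H$, it vanishes for all $H$.
\end{proof}

\paragraph{Remark.} For $H\in\mathcal C$, the nulls in the proof of Theorem~\ref{thm:detect}(a) can be made to share the nuisance functions of \emph{every} query with $Q_H$. Cut each $I_i$ into $2J$ equal pieces, and let cell $j$ collect the $j$th piece from both ends of each $I_i$. The uniform density on a cell is then $1$ plus a neutral function. With the $W$ of part (a), every conditional density of one variable under $P_\omega$ is a mixture of densities of this form. So the threshold in Proposition~\ref{prop:bell} is unchanged for an algorithm that is told all nuisance functions of all queries.

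\begin{proof}[Proof of Proposition~\ref{prop:baire}]
\emph{The family.} Fix a smooth neutral function $\xi\ne0$ with $|\xi|\le1/4$. Let $O$ be the union of the two outer eighths of all the $I_i$. Let $K$ be the set of neutral $h$ with $|h|\le1$ and $h=1$ on $O$. It contains the function $h_0$ equal to $1$ on $O$ and to $-1/3$ elsewhere. For $h\in K$, let $P_h$ have density
\[
f_h(x,y,z)=1+h(z)\big(\xi(x)+\xi(y)\big)+\xi(x)\xi(y)\ \ge\ 7/16 .
\]
Given any set of other variables, the density of $X$ or $Y$ has the form $1+c\xi$, and that of $Z$ has the form $1+ch$, with $c$ uniformly bounded. Hence all nuisance functions are the constants of the uniform law, which gives (A1) and (A2). These densities are bounded, and they are Lipschitz near the grid points because $h=1$ there. This gives (A3). The scale is $1/4$, the products of features are linearly independent, and $f_h$ is bounded below. This gives (A4).

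\emph{Its graphs.} The pairwise marginal densities are $1+\xi(x)\xi(y)$, $1+\xi(x)h(z)$ and $1+\xi(y)h(z)$, so no pair is independent. The density of $X$ given $(Y,Z)=(y,z)$ is
\[
1+\xi(x)\,\frac{h(z)+\xi(y)}{1+h(z)\xi(y)} .
\]
The fraction is strictly increasing in $h(z)$, and $h$ is not constant. So $X\not\indep Z\given Y$, and by symmetry $Y\not\indep Z\given X$. The fraction is free of $y$ exactly when $|h(z)|=1$. Let $K_0=\{h\in K:|h|=1\text{ a.e.}\}$. Then $P_h$ is Markov and faithful to the fork $X\leftarrow Z\to Y$ if $h\in K_0$, and to a complete DAG otherwise.

\emph{Both cases are dense.} In the weak topology of $L_2[0,1]$, the set $K$ is compact and metrisable. Lyapunov's convexity theorem says that, on an atomless finite measure space, any $[-1,1]$-valued function can be replaced by a $\{-1,1\}$-valued one with the same integrals against finitely many given integrable functions. Apply it outside $O$, to the functions that define neutrality together with those that define a weak neighbourhood. This shows that $K_0$ is dense in $K$. Its complement is also dense, because $(1-t)h+th_0\notin K_0$ for $0<t\le1$.

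\emph{Conclusion.} Fix an estimator, and let $g_n(h)$ be the probability that it returns the CPDAG of the fork from $n$ observations of $P_h$. If $h_t\to h$ weakly, then $f_{h_t}\to f_h$ weakly. The $n$-fold product densities are uniformly bounded and converge when tested on product functions, so they too converge weakly in $L_2$. Thus each $g_n$ is continuous on $K$.

Consistency would make the indicator of $K_0$ the pointwise limit of the $g_n$. By Baire's theorem, a pointwise limit of continuous functions on a nonempty compact metric space has a point of continuity. The indicator of a dense set with dense complement has none.
\end{proof}

\end{document}
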